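# Finding Percolation Crossings with Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Colour the cells of an $n\times n$ Hex board black or white by fair coin flips. How many cells must be inspected to learn who has won? Following the boundary between the colours takes $n^{7/4+o(1)}$ queries on average, and it has been open whether this exponent is optimal. We show that it is not. For some absolute $\varepsilon>0$, we give an algorithm that is always correct and reads each cell with probability at most $n^{-1/4-\varepsilon}$. It therefore makes at most $n^{7/4-\varepsilon}$ queries on average. The algorithm treats the question as one of actively learning the homology of a decision boundary. It looks for short gaps through which the boundary is forced to pass, and jumps ahead to them.

## 1 Introduction

A topological question about a labelled set can often be answered from a small part of its labels. A classical example is the existence of a black left–right crossing in critical site percolation on the triangular lattice. An algorithm for this question is judged by its expected number of queries, or by its *revealment*, the largest probability with which it reads any one site. Algorithms with small revealment underlie the noise sensitivity theorems of [3, 4].

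The standard algorithm follows the interface between the colours. It makes $n^{7/4+o(1)}$ queries [7], and Schramm and Steif randomized it to obtain revealment $n^{-1/4+o(1)}$ [4]. They asked for the best possible revealment; see also [6]. Peres, Schramm, Sheffield and Wilson [5] noted that an inequality of O'Donnell and Servedio [8] forces at least $n^{3/2-o(1)}$ queries. Their simulations of random-turn Hex suggest an exponent below $7/4$. To our knowledge, no smaller exponent has been proved for any algorithm.

Here we prove one, framing the question in the manner of Li, Dasarathy, Ramamurthy and Berisha [1]. They recover the homology of a decision boundary from labels requested near it. Their requests are chosen by the $S^2$ algorithm [2], which goes to a shortest path between opposite labels, since the boundary must cut such a path. In percolation a similar principle lets us omit parts of the boundary itself. When an interface spirals into a pocket with a narrow neck, its black and white sides face each other across a short gap. The interface has to leave through that gap, so we can look for it there and leave the pocket unread.

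The closest earlier argument we know is due to Damron, Hanson and Sosoe [9]. They use shortcuts at many scales to show that the shortest crossing is polynomially shorter than the lowest one. Their shortcuts are chosen with the whole configuration in view, whereas ours must be found and certified at a cost. We also use Kesten's arm separation method [10, 11], interface explorations as in [4, 13], and a counting argument in the spirit of Kesten's pattern theorem [12].

The paper makes two contributions.

- It gives an exact algorithm for percolation crossings, in which a winding number certifies that part of an interface can be skipped.
- It proves that this algorithm improves both the query exponent $7/4$ and the revealment exponent $1/4$.

## 2 Preliminaries

This section fixes the model and the summaries that the algorithm computes. The percolation estimates we cite are stated in Appendix A.

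### 2.1 The Decision Boundary and Data

We represent the triangular lattice as $\mathbb Z^2$ with the same diagonal added to every unit square. Distances are in the maximum norm, and $\Lambda_r(x)=x+[-r,r]^2$. Sites of the board $\{1,\dots,n\}^2$ are independently black or white with probability $1/2$. All other sites are white. Let $f_n=1$ if a black path joins columns $1$ and $n$, and $f_n=0$ otherwise.

In each triangle having both colours, join the midpoints of its two bichromatic edges. These segments form disjoint simple curves, the *interfaces*, which we orient with black on the left. They make up the decision boundary of the colouring. An interface never meets a monochromatic path, and the sites along either side of it form a connected monochromatic set.

### 2.2 Strands and Patterns

**Definition 1.** Let $S$ be a closed lattice square. A *strand* of $S$ is an interface arc running through the interior of $S$ from a point of $\partial S$, its *entrance*, to another, its *exit*. Its two *flags* record whether it crosses an edge whose black endpoint is in column $1$, and likewise for column $n$. The *pattern* of $S$ consists of the colours on $\partial S$ and the entrance, exit and flags of every strand.

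For even $j$, let $A_j(x;r,R)$ be the event that at least $j$ disjoint interface arcs cross the annulus between $\partial\Lambda_r(x)$ and $\partial\Lambda_R(x)$. Equivalently, the annulus is crossed by $j$ monochromatic paths, called *arms*, of alternating colours. Write $\alpha_j(r,R)$ for its probability when all of $\mathbb Z^2$ is coloured at random. If $R\le r$, arm events are understood to hold surely.

## 3 Active Learning for Finding Percolation Crossings

A positive fraction of the sites lie next to some interface, so locating the whole decision boundary takes order $n^2$ labels. We compute only patterns, and we compute them recursively.

### 3.1 The Active Learning Algorithm

Fix a large even integer $k$, independent of $n$, and put
$$M=40k^4,\qquad L=k^{12},\qquad K=M^L .$$
Let $J$ be the largest integer with $K^J\le n/2$. Choose a uniform shift $\xi\in\{0,\dots,K^J-1\}^2$. The *boxes of generation $j$* are the closed squares of the grid $\xi+K^j\mathbb Z^2$.

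A box $B$ of generation $j+1$ consists of $K^2$ boxes of side $m=K^j$, called its *tiles*. For $0\le i\le L$, we also divide $B$ into *cells of level $i$*, of side $mM^i$. Thus the tiles have level $0$ and $B$ has level $L$.

Let $S$ be a cell of level $i\ge1$. Its *subcells*, of level $i-1$, have side $s=mM^{i-1}$. Put $u=k^4s$, so that $S=\Lambda_{20u}(o)$ for its centre $o$. Let $q=o+(0,10u)$. We name four unions of subcells:

- the *pocket* $P=\Lambda_{3u}(o)$ and the *core* $\Lambda_u(o)$;
- the *neck* $N=\Lambda_s(q)$ and the *window* $W=\Lambda_{ks}(q)$.

**Definition 2.** Let $\gamma$ be a strand of $S$ that first reaches $P$ at time $\tau$. It has a *lasso* if there are $t_1<t_2<\tau$ with $\gamma(t_1),\gamma(t_2)\in N$ such that $\gamma[t_1,t_2]$, closed by a straight segment, has nonzero winding number about $o$.

**Label query phase.** To *open* a box is to compute and store its pattern. A box of generation $0$ is opened by reading its corners.

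To open a larger box $B$, first open the tiles touching $\partial B$. This reveals the entrances. Call $B$ *inner* if $B\subset[2,n-1]^2$. If $B$ is not inner, *walk* along each strand: follow it from tile to tile, opening every tile it enters. If $B$ is inner, all flags are false, and we find the exit for each entrance $e$ by calling $\mathrm{Trace}_L(B,e)$.

The call $\mathrm{Trace}_0(T,e)$ opens the tile $T$ and looks up the exit. For $i\ge1$, the call $\mathrm{Trace}_i(S,e)$ works as follows.

1. Follow the strand from subcell to subcell using $\mathrm{Trace}_{i-1}$. Return the point where it leaves $S$.
2. On first reaching $P$, pause before making the next call and test for a lasso.
3. If there is a lasso, open the tiles of $W$ touching $\partial W$, and walk along all strands of $W$. If exactly one of them meets $N$ and has not yet been traversed in this call, resume step 1 from its exit.
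4. In every other case, resume step 1 from the point of the pause.

**Assembly phase.** Open all boxes of generation $J$ that meet the board, and concatenate their strands into closed curves. Output $1$ exactly when some curve carries both flags.

### 3.2 Query Complexity of the Active Learning Algorithm

Let $\mathrm{Lasso}(S)$ be the event that some strand of $S$ has a lasso, and put
$$\mathrm{Skip}(S)=\mathrm{Lasso}(S)\setminus A_8(q;s,ks).$$
Both events depend only on sites of $S$ outside the interior of $P$. The following deterministic lemma is proved in Appendix B.

**Lemma 1.**

(a) *The algorithm outputs $f_n$ for every colouring and every shift.*

(b) *$\mathrm{Lasso}(S)$ implies $A_6(q;s,u)$.*

(c) *On $\mathrm{Skip}(S)$, no call $\mathrm{Trace}_i(S,\cdot)$ makes a call on a subcell of $P$.*

**Theorem 1.** *There are $k$ and $\varepsilon>0$ such that, for all large $n$, the algorithm reads each site with probability at most $n^{-1/4-\varepsilon}$. The probability is over the colouring and the shift. In particular, for some fixed shift it is a deterministic algorithm that computes $f_n$ with at most $n^{7/4-\varepsilon}$ queries on average.*

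**Remark 1.** The theorem shows that following the interface is suboptimal by a power of $n$. It does not identify the optimal exponent. Our $\varepsilon$ is very small, and we have not computed it.

The proof, in Appendices C and D, compares two rates. At each level, skipped pockets remove a fraction of roughly $k^{-35/3}$ of the tiles that walking would open. Inspecting windows adds a fraction of at most $k^{-14+o(1)}$. Over $L=k^{12}$ levels, almost all of the original work disappears while the added work stays negligible. One generation therefore gains an arbitrarily large constant factor. This outweighs the constant lost by computing whole patterns, and the net gain compounds over the generations.

## 4 Conclusions

The winner of a random Hex position can be found with polynomially fewer labels than there are along the exploration interface. The saving comes from directing queries to short gaps that the boundary must cross. The optimal query exponent lies between $3/2$ and $7/4-\varepsilon$, and its value remains open.

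---

# Appendices

Appendix A states the percolation estimates. Appendix B proves Lemma 1. Appendix C shows that a skipped pocket can be placed around a point of an interface. Appendix D proves Theorem 1.

## A Estimates for Critical Percolation

The constants $c,C>0$ are absolute unless a dependence is shown. Lengths are rounded to integers where needed. The following facts hold for radii at least an absolute constant $r_0$.

**(P1) Russo–Seymour–Welsh estimates and Harris's inequality** (see [6, 11]). A rectangle of bounded aspect ratio has a lengthwise crossing of a prescribed colour with probability bounded below. Increasing events are positively correlated, as are decreasing events.

**(P2) Arm exponents** ([7]; see [4, 6] for the two-radius form). Let $\alpha_1^+$ and $\alpha_3^+$ be the probabilities of one black arm and of three alternating arms across a half-annulus. As $R/r\to\infty$, uniformly in $r$,
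$$\alpha_j(r,R)=(r/R)^{(j^2-1)/12+o(1)}\quad(j=2,4,6,8),$$
$$\alpha_1^+(r,R)=(r/R)^{1/3+o(1)},\qquad \alpha_3^+(r,R)=(r/R)^{2+o(1)}.$$

**(P3) Quasi-multiplicativity** [10, 11]. For $r\le r'\le R$,
$$c\,\alpha_2(r,R)\le\alpha_2(r,r')\,\alpha_2(r',R)\le C\alpha_2(r,R).$$
Changing a radius by a bounded factor changes $\alpha_2$ by a bounded factor.

**(P4) Arm separation and extension** ([10]; [11, Section 4]). Mark the points $(\pm1,0)$ if $j=2$, and the points $(\pm1,0),(\pm1,\pm\frac12)$ if $j=6$. Colour them alternately in cyclic order, in either way. Consider the annulus between $\partial\Lambda_r(0)$ and $\partial\Lambda_R(0)$, with $R\ge2r$.

The *inner gate* of a marked point $p$ is the square of side $r/10$ inside $\Lambda_r(0)$ with one side centred at $rp$. Its *outer gate* is the square of side $R/10$ outside $\Lambda_R(0)$ with one side centred at $Rp$. With probability at least $c\,\alpha_j(r,R)$, every marked point has an arm of its colour that joins the far sides of its two gates and stays in the annulus and those gates.

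We record one consequence. Divide a square $U$ into $b^2$ squares of side $\ell\ge r_0$. For one of them, $T$, let $z_T$ be its lower left corner and $R_T$ the distance from $z_T$ to $\partial U$. Put
$$H(T,U)=A_2(z_T;2\ell,R_T).$$
This event depends only on sites of $U\setminus T$. It holds whenever $T$ touches $\partial U$ or a strand of $U$ enters $T$.

**Lemma A.1.** *For any family $\mathcal T$ of at most $\kappa b^2$ of these squares,*
$$\sum_{T\in\mathcal T}\mathbb P(H(T,U))\le C\sqrt\kappa\,b^2\alpha_2(\ell,b\ell).$$

*Proof.* By (P2) and (P3), $\mathbb P(H(T,U))\le Cg_T\,\alpha_2(\ell,b\ell)$, where $g_T=(b\ell/(R_T+\ell))^{1/3}$. Each integer value of $R_T/\ell$ is taken at most $Cb$ times, so $\sum_Tg_T^2\le Cb^2$. Apply the Cauchy–Schwarz inequality. ∎

## B Correctness of the Algorithm

*Proof of Lemma 1.* Suppose that $\gamma$ has a lasso, and let $\lambda$ be the closed curve of Definition 2. It lies in the interior of $S$ and avoids $P$. Its winding number is therefore nonzero on $P$ and zero on $\partial S$. So $\gamma$ meets $\lambda$ after time $\tau$. Since $\gamma$ is simple, it does so on the closing segment, which lies in $N$.

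The square $\Lambda_u(q)$ is convex and avoids $o$, so $\gamma[t_1,t_2]$ must leave it. Thus $\gamma$ visits, in order,
$$\partial S,\quad N,\quad S\setminus\Lambda_u(q),\quad N,\quad P,\quad N,\quad\partial S .$$
This proves (b). It also shows that $\gamma$ contains three distinct strands of $W$ meeting $N$, two before time $\tau$ and one after.

For (a), we show by induction on the generation and the level that every call returns the correct exit.

The lasso test needs only the points at which $\gamma$ passes between subcells. Indeed, $t_1$ and $t_2$ may be moved along $\gamma$, within $N$, to such points. Each arc in a subcell outside $P$ may then be replaced by its chord. Neither change affects the winding number.

If a lasso is present, some untraversed strand of $W$ meeting $N$ belongs to the future of $\gamma$. If there is only one candidate, step 3 therefore jumps forward along $\gamma$. Hence all exits, and all patterns, are correct.

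An interface with both flags has a black crossing along its left side. Conversely, a black crossing cluster is adjacent to the unbounded white cluster on both the left and the right of the board. By the Jordan curve theorem, a single interface runs between two adjacent clusters, and here it carries both flags. Its diameter is at least $n-2>K^J$, so it is among the assembled curves. This proves (a).

For (c), four strands of $W$ meeting $N$ would give $A_8(q;s,ks)$. On $\mathrm{Skip}(S)$, the three found above are thus the only ones. The call following $\gamma$ jumps at time $\tau$ to the exit of the third. The rest of $\gamma$ avoids $N$ and $\gamma[t_1,t_2]$, and so does every other strand of $S$. These curves avoid $\lambda$ and end on $\partial S$, so they avoid $P$. ∎

## C Placing a Pocket around a Point

In this appendix all of $\mathbb Z^2$ is coloured at random, and $m\ge r_0$. Let $S$ be a cell of level $i\ge1$, and let $z$ be the lower left corner of a tile in its core. Write
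$$A(R)=A_2(z;2m,R),\qquad a(R)=\mathbb P(A(R)).$$
Fix $\eta\in(0,1)$. Let $F$ be any event determined by the sites of $\Lambda_{2s}(z)$ such that
$$\mathbb P(F\cap A(u))\ge\eta\,a(u).\tag{C.1}$$
Terms $o(1)$ refer to $k\to\infty$ and are uniform in $m,i,z,F$.

Attach outer gates, as in (P4), to the middles of the east and west sides of $P$. Let $G_{\rm in}$ be the event that $F$ holds and that $\partial\Lambda_{2m}(z)$ is joined

- to the far side of the east gate by a black path within $P$ and that gate, and
- to the far side of the west gate by a white path within $P$ and that gate.

**Lemma C.1.** *For $k\ge k_0(\eta)$, we have $\mathbb P(G_{\rm in})\ge c(\eta)\,a(u)$.*

*Proof.* Reveal $\Lambda_{2s}(z)$. Follow every interface outward from its boundary, regardless of orientation, until it returns or reaches $\partial\Lambda_u(z)$. Reveal the vertices of the triangles visited. Given this exploration, the unrevealed sites are independent and unbiased.

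Suppose that $A(u)$ holds and $A_4(z;2s,u/2)$ fails. Then exactly two followed arcs $\gamma_1,\gamma_2$ reach $\partial\Lambda_u(z)$, and all others stay in $\Lambda_{u/2}(z)$. These two are the final parts of arcs coming from $\partial\Lambda_{2m}(z)$. Each site alongside them is therefore joined to $\partial\Lambda_{2m}(z)$ in its own colour, within $\Lambda_u(z)$.

Let $D$ be the event that this situation occurs, that $F$ holds, and that the endpoints $x_1,x_2$ of the two arcs are at least $\delta u$ from each other and from the corners of $\Lambda_u(z)$. The exploration determines $D$.

We first bound $\mathbb P(D)$ from below. By independence, (P2) and (P3),
$$\mathbb P\big(A(u)\cap A_4(z;2s,u/2)\big)\le Ca(u)\,\frac{\alpha_4(2s,u/2)}{\alpha_2(2s,u)}=k^{-4+o(1)}a(u).$$

Now consider interface arcs crossing from radius $2u/3$ to radius $u$. One that ends within $\delta u$ of a corner gives a black half-plane arm. Two that end within $\delta u$ of each other give three alternating half-plane arms. The probability that either happens is at most
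$$C\alpha_1^+(2\delta u,u/4)+C\delta^{-1}\alpha_3^+(2\delta u,u/4)\le C\delta^{1/4}.$$
This event is independent of $A(u/2)$, and $a(u/2)\le Ca(u)$. Choosing $\delta=\delta(\eta)$ small and then $k$ large, we obtain from (C.1) that $\mathbb P(D)\ge\eta\,a(u)/2$.

Condition on an exploration in $D$. The arcs $\gamma_1,\gamma_2$ have opposite directions. They divide the annulus between radii $2s$ and $u$ into a *black sector*, faced by their black sides, and a *white sector*. Outside $\Lambda_{u/2}(z)$, every revealed site has the colour of its sector.

Let $d=\delta u/10$. The annulus $\Lambda_{2d}(x_1)\setminus\Lambda_d(x_1)$ has two quarters outside $\Lambda_u(z)$, one adjoining each sector. Delete the one adjoining the white sector. By (P1), with probability at least $c$ the remaining three quarters are crossed lengthwise by a path all of whose unrevealed sites are black.

Traverse this path from its exterior end. It can enter $\Lambda_u(z)$ only through the black sector, and it ends in the white sector. So it crosses $\gamma_1\cup\gamma_2$, and its first revealed site lies in the black sector. We obtain a black path from $\partial\Lambda_{2m}(z)$ that crosses the retained exterior quarter. Make the same construction at $x_2$ with the colours exchanged.

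The annulus $P\setminus\Lambda_u(z)$ has width at least $u$. In it and the gates, choose two disjoint corridors of width $c\delta u$ and length at most $Cu$. The first crosses the retained quarter at $x_1$ radially and runs to the far side of the east gate. The second does the same for $x_2$ and the west gate. Choose each to avoid the small annulus around the other endpoint.

Require a black path along the first corridor and a white path along the second. The black and white requirements involve disjoint sets of sites. By (P1), all of them hold with conditional probability at least $c(\delta)$, and then $G_{\rm in}$ holds. ∎

**Lemma C.2.** *For $k\ge k_1(\eta)$ and $R\ge80u$,*
$$\mathbb P\big(F\cap\mathrm{Skip}(S)\cap A(R)\big)\ge k^{-11.8}\,a(R).$$

*Proof.* **Step 1: the construction.** Let $G_{\rm neck}$ be the six-arm event of (P4) around $q$, with radii $s$ and $u$. Its black marked points are $(1,\pm\frac12)$ and $(-1,0)$.

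Let $G_{\rm out}$ be the two-arm event of (P4) around $z$, with radii $30u$ and $R$. Its black marked point is $(1,0)$.

The events $G_{\rm in},G_{\rm neck},G_{\rm out}$ involve disjoint sets of sites. By Lemma C.1, (P3) and (P4), their intersection has probability at least $c(\eta)\,\alpha_6(s,u)\,a(R)$.

We join their arms along the polygonal lines below. The first six use origin $o$ and unit $u$, and in these coordinates $z=(z_1,z_2)\in[-1,1]^2$. The two chords use origin $q$ and unit $s$.

| Line | Successive vertices |
|---|---|
| black ring | $(1,10.5),(14,10.5),(14,-14),(-14,-14),(-14,10),(-1,10)$ |
| white ring | $(1,10),(12,10),(12,-12),(-12,-12),(-12,9.5),(-1,9.5)$ |
| black spoke | $(1,9.5),(6,9.5),(6,0),(3,0)$ |
| white spoke | $(-12,0),(-3,0)$ |
| black tail | $(14,z_2),(z_1+30,z_2)$ |
| white tail | $(-1,10.5),(-24,10.5),(-24,z_2),(z_1-30,z_2)$ |
| black chord | $(-1,0),(-\frac14,0),(-\frac14,-\frac12),(1,-\frac12)$ |
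| white chord | $(-1,\frac12),(\frac14,\frac12),(\frac14,0),(1,0)$ |

Thicken each line by $1/20$ of its unit, and remove $P$ and the two annuli that carry the arms. The resulting black corridors and gates are disjoint from the white ones.

Require a path of the appropriate colour along each corridor. Also require a transversal crossing of each gate at which a corridor ends, and require the black tail and the white spoke to cross their ring corridors. Each corridor path is then joined to the arm or ring at each of its ends.

Condition on the colours in $P$ and the two annuli. What remains of $G_{\rm in}\cap G_{\rm neck}\cap G_{\rm out}$ is an increasing event in the black gates intersected with a decreasing event in the white gates. Applying (P1) to each colour separately, the whole construction has probability at least
$$c(\eta)\,\alpha_6(s,u)\,a(R)=c(\eta)\,k^{-35/3+o(1)}a(R).\tag{C.2}$$
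It implies $F$. It also joins $\partial\Lambda_{2m}(z)$ to $\partial\Lambda_R(z)$ in both colours, so it implies $A(R)$.

**Step 2: the construction forces a lasso.** Stop the tails when they first reach $\partial S$. Continue the spokes along the arms in the gates of $P$ until they first reach $P$.

Pass to the universal cover of $S\setminus\operatorname{int}P$. This is a strip on which the argument about $o$ is real-valued. Let $N_0$ and $N_1$ be the lifts of the neck at arguments $\pi/2$ and $-3\pi/2$. Lift both rings so that they run clockwise from near $N_0$ to near $N_1$. We obtain two connected monochromatic sets.

- The black set contains its ring, its tail and an arm ending on $N_0$. It continues from the other end of the ring through $N_1$, along the black chord, to the black spoke.
- The white set contains its ring, its spoke and an arm ending on $N_1$. It continues from the other end of the ring through $N_0$, along the white chord, to the white tail.

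Each set crosses the strip and meets both $N_0$ and $N_1$. The black set reaches the outer boundary near argument $0$. The white set reaches it at an argument in $(\pi/2,\pi)$.

Travel counterclockwise along the outer boundary from the first of these points to the second. Changes from black to white are entrances, and they outnumber the exits by one. Interfaces cannot cross either set, so some interface entering on this segment reaches the inner boundary.

That arc separates the black set from the white set. It must therefore meet both $N_0$ and $N_1$. Its projection is the part of a strand of $S$ up to its first visit to $P$. The visits to the two different lifts give a lasso.

**Step 3: removing extra strands.** By Lemma 1(b) and independence in disjoint annuli,
$$\begin{aligned}
\mathbb P\big(A(R)\cap\mathrm{Lasso}(S)\cap A_8(q;s,ks)\big)
&\le a(u)\,\alpha_8(s,ks)\,\alpha_6(2ks,u)\,\alpha_2(30u,R)\\
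&\le k^{-21/4-35/4+o(1)}a(R)\\
&=k^{-14+o(1)}a(R).
\end{aligned}$$
Subtract this from (C.2), and use $35/3<11.8$. ∎

## D The Query Complexity Proof

We first bound the work in one generation.

**Proposition D.1.** *Let $\eta\in(0,1)$ and $k\ge k_2(\eta)$. Let $B$ be an inner box with tiles of side $m\ge r_0$. For each tile $T$ there is an event $E(T)$, determined by the sites of $B\setminus T$, which holds whenever opening $B$ causes $T$ to be opened. These events satisfy*
$$K^{-2}\sum_T\mathbb P(E(T))\le C\eta\,\alpha_2(m,Km),$$
*where $C$ does not depend on $\eta$, $k$ or $m$.*

*Proof.* Let $S_i$ be the cell of level $i$ containing $T$, with parameters $s_i,u_i,q_i$ and window $W_i$. Let $I(T)$ be the set of $i\in\{1,\dots,L-1\}$ for which $T$ lies in the core of $S_i$. Put
$$E_0(T)=H(T,B)\cap\bigcap_{i\in I(T)}\mathrm{Skip}(S_i)^c .$$
For $1\le i\le L$, put
$$E_i(T)=H(T,W_i)\cap A_6(q_i;2ks_i,u_i)\cap H(S_i,B)$$
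if $T\subset W_i$, and let $E_i(T)$ be empty otherwise. Let $E(T)=\bigcup_{i=0}^LE_i(T)$. This event depends only on sites of $B\setminus T$.

There are three ways for $T$ to be opened.

- It touches $\partial B$. Then $I(T)$ is empty and $E_0(T)$ holds surely.
- It is opened by $\mathrm{Trace}_0$. Every Trace call follows part of a strand of $B$, so $H(T,B)$ holds. Lemma 1(c) then gives $E_0(T)$.
- It is opened in step 3 of a call on $S_i$. Then $E_i(T)$ holds by Lemma 1(b).

**The cost of tracing.** Call $T$ *good* if $|I(T)|\ge L/800$ and the distance $R$ from $z_T$ to $\partial B$ is at least $80u_{L-1}=2Km/M$. For a uniformly chosen tile, the events $i\in I(T)$ are independent and have probability $1/400$. The fraction of tiles that are not good therefore tends to $0$ as $k\to\infty$. By Lemma A.1, their contribution to $K^{-2}\sum_T\mathbb P(E_0(T))$ is $o(1)\,\alpha_2(m,Km)$.

Fix a good tile, and use the notation of Appendix C with $z=z_T$. For $i\in I(T)$, let $F_i$ be the event that $\mathrm{Skip}(S_h)$ fails for all $h\in I(T)$ with $h<i$. It is determined by the sites of $S_{i-1}\subset\Lambda_{2s_i}(z)$.

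Suppose that every $F_i$ satisfied (C.1) at its level. The events
$$F_i\cap\mathrm{Skip}(S_i)\cap A(R),\qquad i\in I(T),$$
are disjoint subsets of $A(R)$. Lemma C.2 would then give
$$1\ge|I(T)|\,k^{-11.8}\ge k^{0.2}/800,$$
which is false for large $k$.

Hence $\mathbb P(F_i\cap A(u_i))<\eta\,a(u_i)$ for some $i\in I(T)$. By independence and (P3),
$$\mathbb P(E_0(T))\le\eta\,a(u_i)\,\alpha_2(2u_i,R)\le C\eta\,\mathbb P(H(T,B)).$$
By Lemma A.1, the good tiles contribute at most $C\eta\,\alpha_2(m,Km)$.

**The cost of the windows.** Fix $i\ge1$, drop it from $s_i$ and $u_i$, and let $r=40u$. The three events defining $E_i(T)$ are independent. Apply Lemma A.1 to the tiles of each window, and then to the cells of level $i$ in $B$. This gives
$$\begin{aligned}
K^{-2}\sum_T\mathbb P(E_i(T))
&\le C\Big(\frac{ks}{r}\Big)^2\alpha_2(m,ks)\,\alpha_6(2ks,u)\,\alpha_2(r,Km)\\
&\le Ck^{-6}\,\frac{\alpha_6(2ks,u)}{\alpha_2(ks,r)}\,\alpha_2(m,Km)\\
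&=k^{-6-35/4+3/4+o(1)}\,\alpha_2(m,Km).
\end{aligned}$$
The exponent is $-14+o(1)$. Summing over the $L=k^{12}$ levels gives $k^{-2+o(1)}\alpha_2(m,Km)$, which is at most $\eta\,\alpha_2(m,Km)$ for large $k$. ∎

*Proof of Theorem 1.* A site is read only if one of the four unit squares containing it is opened. Fix a unit square $v$ meeting the board, and let $B_j$ be the box of generation $j$ containing it. For $v$ to be opened, opening $B_{j+1}$ must cause $B_j$ to be opened, for every $j<J$.

Let $\pi_j$ be the position of $B_j$ among the tiles of $B_{j+1}$. These positions are the base-$K$ digits of the position of $v$ relative to $\xi$. They are independent and uniform.

Call a site of the board a *border site* if one of its coordinates is $1$ or $n$. Let $\rho$ be the least radius such that $v\subset\Lambda_\rho(w)$ for some border site $w$, and fix such a $w$. Take $k$ large enough that $K\ge r_0$. For $1\le j<J$, put $m=K^j$ and consider two cases.

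*Case 1: $\rho>Km$.* The box $B_{j+1}$ is inner for every shift. Proposition D.1 supplies an event necessary for opening $B_j$. Its probability is a function $\varphi_j(\pi_j)$, and
$$\mathbb E\,\varphi_j(\pi_j)\le C\eta\,\alpha_2(K^j,K^{j+1}).\tag{D.1}$$

*Case 2: $\rho\le m$.* Here $B_j\subset\Lambda_{2m}(w)$. Let $R$ be the distance from the lower left corner of $B_j$ to $\partial B_{j+1}$. If $R>5m$, then $B_{j+1}$ contains $w$ and is not inner. So $B_j$ is opened only if a strand of $B_{j+1}$ enters it.

The black side of that strand lies in the board, and hence in a half-plane whose boundary passes through $w$. It gives a black arm around $w$ from radius $3m$ to radius $R-2m$. This event depends only on $B_{j+1}\setminus B_j$, and its probability is at most
$$\varphi_j(\pi_j):=\alpha_1^+(3m,R-2m)\le C\Big(\frac m{R+m}\Big)^{0.3}.$$
For $R\le5m$ we use the sure event, and the same bound holds. Averaging gives $\mathbb E\,\varphi_j(\pi_j)\le CK^{-0.3}$. Since $\alpha_2(m,Km)=K^{-1/4+o(1)}$, inequality (D.1) holds in this case too when $k$ is large.

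At most one $j$ falls under neither case, and we discard it. Given the shift, the necessary events depend on the disjoint sets $B_{j+1}\setminus B_j$, so they are independent. Multiply their probabilities and average over the independent $\pi_j$. By (D.1) and (P3),
$$\mathbb P(v\text{ is opened})\le C(k,\eta)\,(C_*\eta)^J\,\alpha_2(K,K^J),$$
where $C_*$ is absolute and $C(k,\eta)$ absorbs the discarded generation.

Choose $\eta=1/(2C_*)$, and then fix $k$ large enough for all the estimates above. By (P2), as $n\to\infty$ the right side is at most
$$n^{-1/4-\log2/\log K+o(1)}.$$
The revealment bound follows for any $\varepsilon<\log2/\log K$. Summing over the $n^2$ sites bounds the expected number of queries, and some fixed shift does at least as well as the average. ∎
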